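# CSG beyond Lipschitz integrands: Convergence and rates under bounded measurable dependence on the parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous stochastic gradient method (CSG) recombines old gradient samples with nearest-neighbor weights. Its convergence theory assumes that these samples are Lipschitz continuous in the integration parameter. We show that Borel measurability is enough. We keep the original setting: a compact convex design set of finite dimension, uniform sampling from a bounded open set in $\mathbb R^d$ with a mild boundary condition, and exact weights. The objective is a smooth function of finitely many integrals, whose integrands and design derivatives are bounded and, on average over the parameter, Lipschitz in the design.

Almost surely, the gradient error then vanishes, and a subsequence of the iterates tends to a stationary point. This holds for all bounded, non-summable step lengths that eventually stay below a constant smaller than $2/L$, where $L$ is a Lipschitz constant of the full gradient. If the steps are also $O(n^{-a})$ with $a>d/(d+2)$ (for $d=1$, with $a>3/5$), then almost surely every accumulation point is stationary. For constant and polynomially decreasing steps, we also bound the averaged stationarity residual. Since no continuity is needed, any distribution on a Polish space can be parametrized over the unit square. Run on this parametrization with steps proportional to $n^{-1/2}$, CSG reaches an expected squared residual of $O(N^{-1/2}\log^9N)$ within $N$ iterations, whatever the original parameter dimension.

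**Keywords** Stochastic gradient method · Discontinuous integrands · Nearest-neighbor weights · Rate of convergence

## 1 Introduction and problem statement

Throughout, $\|\cdot\|$ is the Euclidean norm, $B_r(v)$ is the open ball of radius $r$ around $v$, and $x_+=\max\{x,0\}$. We abbreviate $\int h\,\mathrm d\mu$ by $\mu(h)$.

We study the CSG method of Pflug et al. (2020) for problems of the form

$$\min_{u\in U}F(u)=\Psi\Big(\int_V\psi(u,v)\,\mathrm d\mu(v)\Big).\tag{1.1}$$

Here $u\in U\subset\mathbb R^{d_u}$ is a design and $\mu$ is the uniform distribution on a parameter set $V\subset\mathbb R^d$. Each evaluation of $\psi$ may involve a state problem. Both model problems of that paper have this form. For a scalar property $f$, the choice $\psi=f$ with linear $\Psi$ gives the integral of $f$. The choice $\psi=(f,f^2)$ and $\Psi(y)=y_1+\lambda(y_2-y_1^2)$ gives the robust objective $\mathbb E[f]+\lambda\operatorname{Var}(f)$.

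Let $\mathcal P$ be the orthogonal projection onto $U$, and fix $t>0$. Stationarity is measured by

$$R(u):=\|\mathcal P(u-t\nabla F(u))-u\|.$$

The main theorem of Pflug et al. (2020, Thm. 20) states that $\liminf_n\mathbb E[R(u_n)^2]=0$. It assumes that the gradient samples are Lipschitz in $(u,v)$ and that, for large $n$, the step lengths satisfy

$$c_1n^{-1}\le\tau_n\le c_2n^{-a},\qquad a>1-\frac1{\max\{d,2\}}.\tag{1.2}$$

Grieshammer et al. (2024a) extended the theory to constant steps, a line search, general measures and cheaper weights. Grieshammer et al. (2024b) conjectured rates on the basis of experiments. Geiersbach et al. (2026) proved optimal rates on strongly convex problems for an unbiased modification of CSG. They also discuss spatial cancellation of the nearest-neighbor errors as a possible explanation for the behavior of CSG itself, and note that it is not established and fails in general. All of these works assume Lipschitz continuity in $v$. This excludes loads that switch abruptly with the parameter, and even the integrand $|u-v|$.

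Rough integrands are better understood when there is no design variable. Voronoi approximation from independent points is consistent for measurable sets (Penrose 2007). The resulting volume estimate is unbiased for a stationary Poisson process (see Heveling and Reitzner 2009), whereas a boundary creates a bias (Guo and Eisemann 2019). Leluc et al. (2023) give sharp rates for related quadrature rules with Hölder integrands. In CSG, however, the cells depend on the iterates, and the iterates react to the sampled values. For dependent data, Dasgupta and So (2024) prove time-averaged consistency of the nearest-neighbor rule for measurable labels. They require the conditional law of each new point to be dominated by a fixed upper doubling measure. This is not available here, since the design component of each new point is determined by the past.

Under Assumptions 1, 3 and 4 below, which impose no continuity in $v$, we prove the following.

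- The error of the CSG gradient tends to zero almost surely. With high probability, it obeys a bound that depends on the run only through the designs (Theorem 10). The proof establishes the spatial cancellation mentioned above, for uniform sampling and up to a boundary layer.
- The conclusion of the original main theorem holds for a class of steps that includes (1.2) and all constant steps below $2/L$. Under an additional decay condition on the steps, or a Sard-type condition on $F$, the lower limit becomes a limit, both almost surely and in expectation (Theorem 13).
- For constant steps below $2/L$, and for steps proportional to $n^{-a}$ with $0<a<1$, the averaged residual decays polynomially (Theorem 12). After a reparametrization, the exponent does not depend on the parameter dimension (Corollary 15).

Section 1.1 specifies the problem class and Section 2 recalls the algorithm. Section 3 contains the analysis. Examples follow in Section 4 and open questions in Section 5.

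### 1.1 Formal statement of the problem

**Assumption 1 (Objective functional)** *The function $\Psi:\mathbb R^{d_\psi}\to\mathbb R$ has a locally Lipschitz gradient. The maps $\psi:U\times V\to\mathbb R^{d_\psi}$ and $g:U\times V\to\mathbb R^{d_\psi\times d_u}$ are bounded and Borel measurable. The integral $I(u):=\mu(\psi(u,\cdot))$ is differentiable on $U$, with $I'(u)=\mu(g(u,\cdot))$.*

*Write $H:=(\psi,g)$. There is a constant $L_H$ such that, for every $u\in U$ and $r>0$, some Borel function $o_{u,r}$ on $V$ satisfies $\mu(o_{u,r})\le L_Hr$ and*

$$\|H(u',v)-H(u,v)\|\le o_{u,r}(v)\quad\text{for all }v\in V\text{ and all }u'\in U\text{ with }\|u'-u\|\le r.\tag{1.3}$$

Conditions like (1.3) are standard in empirical process theory (Andrews 1994). The condition holds if $H$ is Lipschitz in $u$, uniformly in $v$. It also permits jumps whose location moves with $u$. By truncation, we may assume $o_{u,r}\le2\sup\|H\|$.

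**Remark 2 (Gradient of $F$)** By (1.3), both $I$ and $I'$ are Lipschitz. Hence $\nabla F=(I')^T\nabla\Psi(I)$ is Lipschitz on $U$. We denote a Lipschitz constant by $L>0$.

## 2 Continuous stochastic gradient method

A smooth objective can have discontinuous gradient samples. On $U=[0,1]$, consider

$$F(u)=\int_0^1|u-v|\,\mathrm dv=u^2-u+\tfrac12 .$$

The samples are $g(u,v)=\operatorname{sign}(u-v)$, and Assumption 1 holds with $o_{u,r}(v)=r+2\cdot\mathbf 1\{|u-v|\le r\}$. It continues to hold if the integrand is multiplied by any bounded Borel function of $v$. The value at a nearby sample then need not approximate the value at $v$. We will therefore study how the weights are distributed over $V$.

### 2.1 The CSG algorithm

**Algorithm 1 (CSG)** Choose $u_1\in U$. For $n=1,2,\dots$:

1. Draw $\omega_n\sim\mu$ independently of the past, and evaluate $H(u_n,\omega_n)$.
2. For $v\in V$, let $k_n(v)$ be the smallest index that attains
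$$Z_n(v):=\min_{1\le k\le n}\big(\|u_n-u_k\|+\|v-\omega_k\|\big).$$
Set $\alpha_k^n:=\mu\{v:k_n(v)=k\}$.
3. Compute
$$\hat I_n:=\sum_{k\le n}\alpha_k^n\psi(u_k,\omega_k),\qquad\hat F_n:=\Psi(\hat I_n),\qquad\hat G_n:=\Big(\sum_{k\le n}\alpha_k^ng(u_k,\omega_k)\Big)^T\nabla\Psi(\hat I_n).$$
4. Choose $\tau_n>0$ and set $u_{n+1}:=\mathcal P(u_n-\tau_n\hat G_n)$.

This is the method of Pflug et al. (2020), with their product norm, written for (1.1) and supplied with a rule for ties.

## 3 Convergence analysis

Section 3.1 fixes the setting. Section 3.2 proves a qualitative and a quantitative estimate for the weights. Section 3.3 combines them with a descent argument.

### 3.1 Assumptions, definitions, and preliminary results

Let $\mathcal F_n:=\sigma(\omega_1,\dots,\omega_n)$. A sequence is *predictable* if its $n$th term is $\mathcal F_{n-1}$-measurable. Assumption 1 and the next two assumptions are in force from now on.

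**Assumption 3 (Design and parameter sets)** *The set $U$ is nonempty, compact and convex. The set $V$ is nonempty, open and bounded. There is a constant $c_V$ such that $V^r:=\{v:B_r(v)\subset V\}$ satisfies $\mu(V\setminus V^r)\le c_Vr$ for all $r>0$.*

This is Assumption 5 of Pflug et al. (2020).

**Assumption 4 (Step length)** *Each $\tau_n$ is $\mathcal F_n$-measurable, and $\sum_n\tau_n=\infty$. There are constants $\tau_{\max}$, $n_1$ and $\bar\tau<2/L$ such that $0<\tau_n\le\tau_{\max}$ for all $n$, and $\tau_n\le\bar\tau$ for $n\ge n_1$.*

In particular, $(u_n)$ is predictable. This is the only consequence of Assumption 4 used in Section 3.2.

We write $F_n=F(u_n)$, $\nabla F_n=\nabla F(u_n)$ and $R_n=R(u_n)$. The zeros of $R$ are the *stationary points*, and they do not depend on $t$. The letter $C$ denotes deterministic constants that are independent of the iteration index. They depend on $H$ only through $\sup\|H\|$, $L_H$ and $L$.

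**Definition 5 (Error, quadrature and resolution)** Let $\nu$ be the volume of the unit ball of $\mathbb R^d$ divided by the volume of $V$. Put

$$e_n:=\|\hat G_n-\nabla F_n\|+|\hat F_n-F_n|,\qquad Q_n(h):=\sum_{k\le n}\alpha_k^nh(\omega_k)=\int_Vh(\omega_{k_n(v)})\,\mathrm d\mu(v),$$

$$\Lambda_n(\ell):=\nu\sum_{k\le n}\big(\ell-\|u_k-u_n\|\big)_+^d .$$

On $[0,\infty)$, the function $\Lambda_n$ increases strictly and continuously from $0$ to $\infty$. For $n\ge2$, the *resolution* $r_n$ is defined by $\Lambda_n(r_n)=\log n$.

Note that $e_n$ and $\hat G_n$ are uniformly bounded. The cells of Algorithm 1 arise from balls that start growing around $\omega_k$ at time $\|u_k-u_n\|$. This is the crystallization model of Kolmogorov (1937) and Johnson and Mehl (1939), in which $\Lambda_n$ is known as the extended volume. In our case the starting times depend on the samples. The following form of the Azuma–Hoeffding inequality will let us handle this.

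**Lemma 6 (Weighted martingale sums)** *Let $(\xi_k)$ be adapted, with $|\xi_k|\le p_k$ for a bounded predictable sequence $(p_k)$. Set $D_k=\xi_k-\mathbb E[\xi_k\mid\mathcal F_{k-1}]$, and let $x,S>0$. With probability at least $1-2e^{-x}$,*

$$\Big|\sum_{k\le m}w_kD_k\Big|\le w_m\sqrt{8xS}$$

*holds simultaneously for all $m$ with $\sum_{k\le m}p_k^2\le S$ and all numbers $0\le w_1\le\dots\le w_m$.*

*Proof* Let $M_m=\sum_{k\le m}D_k$ and $\lambda=\sqrt{2x/S}$. By Hoeffding's lemma (Hoeffding 1963), the processes $\exp(\pm\lambda M_m-\frac{\lambda^2}2\sum_{k\le m}p_k^2)$ are supermartingales. By the maximal inequality, both stay below $e^x$ with probability at least $1-2e^{-x}$. In that case $|M_m|\le\sqrt{2xS}$ for all admissible $m$. Now use

$$\sum_{k\le m}w_kD_k=w_mM_m-\sum_{k<m}(w_{k+1}-w_k)M_k.\qquad\square$$

Since the bound is simultaneous, the weights $w_k$ may depend on the entire run.

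### 3.2 Error in the approximate gradient

We first reduce the error to quadrature errors for fixed functions of $v$.

**Lemma 7 (Reduction to a fixed design)** *Let $r>0$ and $\tilde u\in U$ with $\|u_n-\tilde u\|\le r$, and put $o=o_{\tilde u,3r}$. Then*

$$e_n\le C\Big(r+\mu\{Z_n\ge2r\}+\big\|Q_n(H(\tilde u,\cdot))-\mu(H(\tilde u,\cdot))\big\|+|Q_n(o)-\mu(o)|\Big).$$

*Proof* Since $H$ is bounded and $\nabla\Psi$ is locally Lipschitz,

$$e_n\le C\Big\|\int_V\big[H(u_{k_n(v)},\omega_{k_n(v)})-H(u_n,v)\big]\,\mathrm d\mu(v)\Big\|.$$

If $Z_n(v)<2r$, then $\|u_{k_n(v)}-\tilde u\|\le3r$. Replacing both design arguments by $\tilde u$ therefore changes the integral by at most $C\mu\{Z_n\ge2r\}+Q_n(o)+\mu(o)$. Finally, $\mu(o)\le3L_Hr$. $\square$

The next proof follows a strategy that goes back to Stone (1977): show that small sets receive little weight, then approximate by continuous functions. The difficulty here is that the relevant cells can have arbitrarily many different scales at once.

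**Lemma 8 (Equidistribution of the weights)** *For every bounded Borel function $h$ on $V$ and every $r>0$, almost surely*

$$Q_n(h)\to\mu(h)\qquad\text{and}\qquad\mu\{Z_n\ge r\}\to0 .$$

*Proof* Fix an integer $K\ge1$ and a Borel set $E\subset V$. Define $\ell_n$ by $\Lambda_n(\ell_n)=K$. Partition $U$ into finitely many sets of diameter at most $\varepsilon$. The number of $k\le n$ for which $u_k$ lies in the same set as $u_n$ tends to infinity. Thus $\Lambda_n(2\varepsilon)\to\infty$ for every $\varepsilon>0$, and so $\ell_n\to0$ in every run.

With $\beta_K:=\exp(-K/(2\cdot4^d))$, we claim that almost surely

$$\limsup_n\mu\{Z_n\ge\ell_n\}\le\beta_K,\qquad\limsup_nQ_n(\mathbf 1_E)\le\beta_K+2\cdot4^dK\mu(E).\tag{3.1}$$

*Step 1: one group of scales.* Fix $\delta\in(0,1)$ and let $\sigma_m:=8\sqrt d\,2^{-4^m}$. Let $\mathcal C_m$ be the partition of $V^\delta$ induced by the half-open dyadic cubes of side $2^{-4^m}$. These partitions are nested, their cells have diameter at most $\sigma_m/8$, and $|\mathcal C_m|\le C\sigma_m^{-d}$.

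For $m\ge1$ with $\sigma_m\le\delta$, choose a $\sigma_{m+1}/8$-net $\mathcal N_m$ of $U\times[0,1]$ in the norm $\|u\|+|\ell|$, with at most $C\sigma_{m+1}^{-d_u-1}$ points. Each $(\tilde u,\tilde\ell)\in\mathcal N_m$ defines predictable sequences

$$y_k:=\tilde\ell-\|u_k-\tilde u\|,\qquad\hat\rho_k:=\tfrac12y_k\,\mathbf 1\{\tfrac12\sigma_{m+1}\le y_k\le2\sigma_m\},\qquad\hat p_k:=\nu\hat\rho_k^d .$$

For $A\in\mathcal C_{m-1}$, let $\Gamma_k:=\mu\big(A\setminus\bigcup_{i\le k}B_{\hat\rho_i}(\omega_i)\big)$. Then $|\Gamma_k-\Gamma_{k-1}|\le\hat p_k$. Since $\hat\rho_k\le\delta$, we also have $\mathbb E[\Gamma_k\mid\mathcal F_{k-1}]=(1-\hat p_k)\Gamma_{k-1}$. With $D_k=\Gamma_k-\mathbb E[\Gamma_k\mid\mathcal F_{k-1}]$, this gives

$$\Gamma_n=\mu(A)\prod_{k\le n}(1-\hat p_k)+\sum_{k\le n}D_k\prod_{k<i\le n}(1-\hat p_i).$$

The coefficients of $D_k$ lie in $[0,1]$ and are nondecreasing in $k$.

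Apply Lemma 6 to $\xi_k=\Gamma_k-\Gamma_{k-1}$ and to $\xi_k=\hat p_k\mathbf 1_E(\omega_k)$, with $x=5^m$ and $S=K\nu\sigma_m^d$. Put $\varepsilon_m:=\sqrt{8xS}$. For each $m$ there are at most $\exp(C4^m)$ such sequences. By the Borel–Cantelli lemma, the following holds almost surely for all large $m$. For all points of $\mathcal N_m$, all $A\in\mathcal C_{m-1}$, and all $n$ with $\sum_{k\le n}\hat p_k\le K$,

$$\Gamma_n\le\mu(A)\exp\Big(-\sum_{k\le n}\hat p_k\Big)+\varepsilon_m,\qquad\sum_{k\le n}\hat p_k\mathbf 1_E(\omega_k)\le\mu(E)\sum_{k\le n}\hat p_k+\varepsilon_m.\tag{3.2}$$

Moreover, $(1+|\mathcal C_{m-1}|)\varepsilon_m\le C\sqrt K\,5^{m/2}2^{-d4^{m-1}}$, which is summable in $m$.

*Step 2: combining the groups.* Fix a run and an $m_0$ such that (3.2) holds for all $m\ge m_0$. Let $n$ be so large that $\ell_n\le\sigma_{m_0}$. For $k\le n$, put $\rho_k:=(\ell_n-\|u_k-u_n\|)_+$, so that

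$$Y:=\{Z_n\ge\ell_n\}=V\setminus\bigcup_{k\le n}B_{\rho_k}(\omega_k).$$

Say that $k$ belongs to group $m$ if $\sigma_{m+1}<\rho_k\le\sigma_m$. Let $K_m$ be the sum of $\nu\rho_k^d$ over group $m$. Then $\sum_{m\ge m_0}K_m=K$.

For each $m\ge m_0$, use a point of $\mathcal N_m$ nearest to $(u_n,\ell_n)$. Then $y_k$ differs from $\ell_n-\|u_k-u_n\|$ by at most $\sigma_{m+1}/8$. This has two consequences.

- If $k$ belongs to group $m$, then $\hat\rho_k\ge\rho_k/4$.
- If $\hat\rho_k>0$, then $\hat\rho_k\le\rho_k-\sigma_{m+1}/8$ and $3\sigma_{m+1}/8\le\rho_k\le3\sigma_m$. As $\sigma_{m+2}<\sigma_{m+1}/8$, for each $k$ this occurs for at most two values of $m$.

In particular, $4^{-d}K_m\le\sum_{k\le n}\hat p_k\le K$, so (3.2) applies.

Let $Y_m$ be the union of the cells of $\mathcal C_m$ that meet $Y$. Every point of $Y_{m+1}$ lies in $Y_{m-1}$ and within $\sigma_{m+1}/8$ of $Y$. It therefore lies in none of the balls $B_{\hat\rho_k}(\omega_k)$. Summing (3.2) over the cells of $Y_{m-1}$ gives

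$$\mu(Y_{m+1})\le\exp(-4^{-d}K_m)\,\mu(Y_{m-1})+|\mathcal C_{m-1}|\varepsilon_m .$$

Either the even or the odd values of $m$ carry at least half of $\sum_mK_m$. Iterating over these values, and using $Y\cap V^\delta\subset Y_m$, we obtain

$$\mu(Y)\le c_V\delta+\beta_K+\sum_{m\ge m_0}|\mathcal C_{m-1}|\varepsilon_m .$$

If $v\notin Y$ and $k_n(v)=k$, then $v\in B_{\rho_k}(\omega_k)$. The second part of (3.2) and the two consequences above therefore yield

$$Q_n(\mathbf 1_E)\le\mu(Y)+\sum_{k\le n}\nu\rho_k^d\mathbf 1_E(\omega_k)\le\mu(Y)+4^d\Big(2K\mu(E)+\sum_{m\ge m_0}\varepsilon_m\Big).$$

Let $n\to\infty$, then $m_0\to\infty$, and then $\delta\to0$ along a sequence. This proves (3.1).

*Step 3: approximation.* Since $\ell_n\to0$ and $K$ is arbitrary, (3.1) gives $\mu\{Z_n\ge r\}\to0$. For the other assertion, we may assume $0\le h\le1$. By Lusin's theorem, for each $\varepsilon>0$ there is a set $E$ with $\mu(E)\le\varepsilon$ such that $V\setminus E$ is compact and the restriction of $h$ to it is continuous. The difference $h(\omega_{k_n(v)})-h(v)$ then tends to zero uniformly over those $v$ with $v\notin E$, $\omega_{k_n(v)}\notin E$ and $Z_n(v)<\ell_n$. Hence, almost surely,

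$$\limsup_n|Q_n(h)-\mu(h)|\le\varepsilon+2\beta_K+2\cdot4^dK\varepsilon .$$

Let $\varepsilon\to0$ along a sequence, and then $K\to\infty$. $\square$

Lusin's theorem gives no rate. To obtain one, we replace the samples one at a time by independent copies, as in Lindeberg's method, while keeping the designs fixed. Once all samples are replaced, translation invariance removes the bias away from the boundary. The later designs enter the replacement errors only through monotone weights, which Lemma 6 allows.

**Lemma 9 (Cancellation)** *Fix $n\ge2$, $r\in(0,1]$, $\tilde u\in U$, $\beta\ge1$ and a Borel function $h:V\to[0,1]$. Outside an event of probability at most $4n^{2-\beta}$, the conditions*

$$\|u_n-\tilde u\|\le r/n\qquad\text{and}\qquad2r_n\le r\tag{3.3}$$

*imply*

$$\int_{\{Z_n<2r\}}h(\omega_{k_n(v)})\,\mathrm d\mu(v)\ge\mu(h)-C\big(r+\beta r^{d/2}\log^2n\big).\tag{3.4}$$

*The constant $C$ depends only on $V$.*

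*Proof* Put $W:=V^r$. If $W$ is empty, then $c_Vr\ge1$ and (3.4) is trivial. So assume $W\neq\emptyset$, which implies $\nu r^d\le1$. Set $\Delta:=r/n$ and $x:=\beta\log n$.

*Step 1: integer scores.* Define

$$b_k:=\big\lfloor\|u_k-\tilde u\|/\Delta\big\rfloor,\qquad s_k(v):=b_k+\big\lfloor\|v-\omega_k\|/\Delta\big\rfloor .$$

The sequence $(b_k)$ is predictable. The *leader* at $v$ among a set of indices is the smallest index with minimal score $s_k(v)$.

For an integer $T\in[0,n]$, we have $s_k(v)<T$ exactly when $\|v-\omega_k\|<\Delta(T-b_k)$. For every $v\in W$, the conditional probability of this event given $\mathcal F_{k-1}$ is

$$p_k(T):=\nu\Delta^d(T-b_k)_+^d\le\nu r^d .$$

For an integer $0\le\rho<n$ and $v\in W$, the shell $\Sigma_\rho(v):=\{w:\rho\Delta\le\|v-w\|<(\rho+1)\Delta\}$ lies in $V$. Let $q_\rho$ be its $\mu$-measure, which does not depend on $v$. Let $\bar h_\rho(v)$ be the mean of $h$ over it. If $w\in V^{2r}$, the corresponding shell around $w$ lies in $W$. Fubini's theorem therefore gives

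$$\int_W\bar h_\rho\,\mathrm d\mu\ge\int_{V^{2r}}h\,\mathrm d\mu\ge\mu(h)-2c_Vr.\tag{3.5}$$

*Step 2: the exceptional event.* Let $T\in\{1,\dots,n\}$ and $\gamma\in\{0,\bar h_0,\dots,\bar h_{n-1}\}$. Consider the function on $W$ that equals $h(\omega_i)$ if the leader $i$ among $1,\dots,k$ has score less than $T$, and equals $\gamma(v)$ otherwise. Let $\Phi_k(T,\gamma)$ be its $\mu$-integral over $W$, with $\Phi_0(T,\gamma):=\int_W\gamma\,\mathrm d\mu$.

Passing from $k-1$ to $k$ changes this function only where $s_k(v)<T$. Hence $|\Phi_k(T,\gamma)-\Phi_{k-1}(T,\gamma)|\le p_k(T)$. Put

$$D_k(T,\gamma):=\Phi_k(T,\gamma)-\mathbb E[\Phi_k(T,\gamma)\mid\mathcal F_{k-1}].$$

Because $b_k$ is $\mathcal F_{k-1}$-measurable, the conditional expectation is obtained by integrating out $\omega_k$. We apply Lemma 6 to these $n(n+1)$ sequences with $S:=\nu r^d(\log n+d)$.

We also need to control near ties. For $2\le k\le n$, let

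$$\mathcal T_k:=\Big\{v\in W:\ s_k(v)\le n+2,\ \big|s_k(v)-\min_{i<k}s_i(v)\big|\le3\Big\}.$$

This set lies in $B_{3r}(\omega_k)$, so $z_k:=\mu(\mathcal T_k)/(\nu(3r)^d)\in[0,1]$. Given $\mathcal F_{k-1}$ and $v$, the condition $v\in\mathcal T_k$ confines $\omega_k$ to at most seven shells of width $\Delta$ inside $B_{3r}(v)$. Thus $\mathbb E[z_k\mid\mathcal F_{k-1}]\le7d/n$. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathbb E\exp(\sum_kz_k)\le e^{14d}$. With probability at least $1-e^{-x}$, therefore,

$$\sum_{k=2}^n\mu(\mathcal T_k)\le\nu(3r)^d(x+14d).\tag{3.6}$$

The total failure probability is at most $(2n(n+1)+1)e^{-x}\le4n^{2-\beta}$. From now on, fix a run outside the exceptional event that satisfies (3.3).

*Step 3: choice of a cutoff.* By (3.3),

$$\sum_{k\le n}p_k(n)\ge\Lambda_n(r-\Delta)\ge\Lambda_n(r/2)\ge\log n .$$

In particular, $1/n\le Cr^d$. Furthermore, $p_k(0)=0$ and $p_k(T)-p_k(T-1)\le d/n$. So there is $T^*\in\{1,\dots,n\}$ with

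$$\log n\le\sum_{k\le n}p_k(T^*)\le\log n+d.\tag{3.7}$$

For all $T\le T^*$, we then have $\sum_{k\le n}p_k(T)^2\le S$.

*Step 4: replacing the samples.* Freeze the numbers $b_1,\dots,b_n$ and $T^*$. Let $\omega_1',\dots,\omega_n'$ be independent points with law $\mu$ on an auxiliary probability space. Define $X_k$ by replacing $\omega_{k+1},\dots,\omega_n$ with $\omega'_{k+1},\dots,\omega'_n$ in $\Phi_n(T^*,0)$ and averaging over the new points. Thus $X_n=\Phi_n(T^*,0)$.

Fix $v\in W$. The probability that none of the new points has a score below $T^*$ is

$$\pi_k^0:=\prod_{k<i\le n}(1-p_i(T^*)).$$

For $k<j\le n$ and $0\le\rho<T^*-b_j$, the probability that $j$ is the leader among the new points and $\omega_j'\in\Sigma_\rho(v)$ is

$$\pi_k^{j,\rho}:=q_\rho\prod_{k<i<j}\big(1-p_i(b_j+\rho+1)\big)\prod_{j<i\le n}\big(1-p_i(b_j+\rho)\big).$$

These probabilities sum to one and do not depend on $v$. In the case $(j,\rho)$, the point $\omega_j'$ is uniform on its shell, and one of the first $k$ points prevails exactly when its score is less than $b_j+\rho+1$. Consequently,

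$$X_k=\pi_k^0\,\Phi_k(T^*,0)+\sum_{j>k}\ \sum_{0\le\rho<T^*-b_j}\pi_k^{j,\rho}\,\Phi_k(b_j+\rho+1,\bar h_\rho).\tag{3.8}$$

With the frozen numbers unchanged, (3.8) holds for every value of $\omega_k$. Integrating out $\omega_k$ turns its left side into $X_{k-1}$ and each $\Phi_k$ into $\Phi_k-D_k$. Summing the differences over $k$ gives

$$X_n-X_0=\sum_{k\le n}\pi_k^0D_k(T^*,0)+\sum_{j\le n}\ \sum_{0\le\rho<T^*-b_j}\ \sum_{k<j}\pi_k^{j,\rho}D_k(b_j+\rho+1,\bar h_\rho).$$

The weights $\pi_k^0\le1$ and $\pi_k^{j,\rho}\le q_\rho$ are nonnegative and nondecreasing in $k$. Also, $\sum_{0\le\rho<T^*-b_j}q_\rho=p_j(T^*)$. Lemma 6 and (3.7) now yield

$$|X_n-X_0|\le(1+\log n+d)\sqrt{8xS}\le C\beta r^{d/2}\log^2n .$$

By (3.7), $\pi_0^0\le1/n$. So (3.8) with $k=0$ and (3.5) give $X_0\ge\mu(h)-2c_Vr-1/n$. Altogether,

$$\Phi_n(T^*,0)\ge\mu(h)-C\big(r+\beta r^{d/2}\log^2n\big).\tag{3.9}$$

*Step 5: return to the true cells.* Let $v\in W\setminus\bigcup_k\mathcal T_k$, and suppose that the leader $i$ among $1,\dots,n$ has $s_i(v)<T^*$. Then every other score is at least $s_i(v)+4$. Otherwise, the second index $k$ with a score in $[s_i(v),s_i(v)+3]$ would have $v\in\mathcal T_k$.

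By (3.3), every $j\le n$ satisfies

$$s_j(v)-1\le\frac{\|u_n-u_j\|+\|v-\omega_j\|}{\Delta}<s_j(v)+3 .$$

It follows that $k_n(v)=i$ and $Z_n(v)<(n+2)\Delta\le2r$. The left side of (3.4) is thus at least $\Phi_n(T^*,0)-\sum_k\mu(\mathcal T_k)$. Now (3.6) and (3.9) complete the proof. $\square$

**Theorem 10 (Error in gradient approximation)** *Under Assumptions 1 and 3, and for any adapted step lengths, the following hold.*

*(a) Almost surely, $e_n\to0$.*

*(b) For every $n\ge2$, there is an event $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\le Cn^{-2}$, outside of which*

$$e_n\le C\big(r_n+r_n^{d/2}\log^2n\big).$$

*Proof* (a) Fix $r>0$ and a finite $r$-net of $U$. For each net point $\tilde u$, apply Lemma 8 to $o_{\tilde u,3r}$ and to the components of $H(\tilde u,\cdot)$. Lemma 7 gives $\limsup_ne_n\le Cr$ almost surely. Let $r\to0$ along a sequence.

(b) Since $e_n$ is bounded, we may assume $r_n\le1/4$. From $\log n\le n\nu r_n^d$, we get $r_n\ge c/n$ for a constant $c>0$. Hence $[2r_n,4r_n)$ contains one of the $O(\log n)$ powers of two in $[c/n,1]$.

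For each such power $r$, fix an $r/n$-net of $U$ with at most $Cn^{2d_u}$ points. For each net point $\tilde u$, rescale $o_{\tilde u,3r}$ and the components of $H(\tilde u,\cdot)$ affinely to functions $h$ with values in $[0,1]$. Apply Lemma 9 with $\beta=2d_u+5$ to each $h$, to each $1-h$, and to the constant $1$. There are at most $Cn^{2d_u+1}$ applications, so the union $\mathcal E_n$ of the exceptional events has probability at most $Cn^{-2}$.

Outside $\mathcal E_n$, take the power $r\in[2r_n,4r_n)$ and a net point nearest to $u_n$. Then (3.3) holds. By (3.4), both $\mu\{Z_n\ge2r\}$ and $|Q_n(h)-\mu(h)|$ are at most $C(r+r^{d/2}\log^2n)$. Lemma 7 gives the claim. $\square$

For Lipschitz integrands, part (a) is due to Grieshammer et al. (2024a).

### 3.3 Convergence result

Put $\eta_n:=\|u_{n+1}-u_n\|/\tau_n$ and $c_0:=1-L\bar\tau/2>0$. The next lemma collects standard estimates for inexact projected gradient steps. For the comparison of two step lengths, see also Calamai and Moré (1987).

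**Lemma 11 (Descent and residual)** *For $n\ge n_1$,*

$$F_{n+1}-F_n\le-c_0\tau_n\eta_n^2+\tau_ne_n\eta_n\le-\frac{c_0}2\tau_n\eta_n^2+\frac{\tau_ne_n^2}{2c_0}.\tag{3.10}$$

*For all $n$ and $N$,*

$$R_n\le\max\{t,\tau_{\max}\}\,\eta_n+te_n,\tag{3.11}$$

$$\sum_{n\le N}\tau_n(\eta_n^2+R_n^2)\le C\Big(1+\sum_{n\le N}\tau_ne_n^2\Big).\tag{3.12}$$

*Proof* We use the inequality $(\mathcal P(y)-y)^T(w-\mathcal P(y))\ge0$ for $w\in U$. With $z=u_{n+1}-u_n$, it gives $\hat G_n^Tz\le-\tau_n\eta_n^2$. Inserting this into $F_{n+1}-F_n\le\nabla F_n^Tz+\frac L2\|z\|^2$ and applying Young's inequality proves (3.10).

With $x=\mathcal P(u_n-t\hat G_n)-u_n$, the same inequality gives

$$(x/t+\hat G_n)^T(z-x)\ge0,\qquad(z/\tau_n+\hat G_n)^T(x-z)\ge0 .$$

Adding these and using the Cauchy–Schwarz inequality, we find $(\|x\|-\|z\|)(\|x\|/t-\|z\|/\tau_n)\le0$. Hence $\|x\|\le\max\{t,\tau_n\}\eta_n$. Since $\mathcal P$ is nonexpansive, (3.11) follows.

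For (3.12), sum (3.10) and use (3.11). Here $F$ is bounded, and the terms with $n<n_1$ are bounded because $\eta_n\le\|\hat G_n\|\le C$. $\square$

The rates involve the exponents

$$\theta:=\min\{1,d/2\},\qquad\kappa:=\begin{cases}2/d,&d\ge2,\\2/3,&d=1.\end{cases}$$

**Theorem 12 (Convergence rates)** *Let Assumptions 1, 3 and 4 hold, and let $N\ge2$.*

*(a) If $\tau_n\le c_2n^{-a}$ for constants $c_2>0$ and $a\in(0,1]$, then*

$$\mathbb E\sum_{n\le N}\tau_n\big(R_n^2+e_n^2\big)\le C\Big(1+\sum_{n\le N}n^{-a(1+\kappa)}\log^8n\Big).$$

*(b) If $\tau_n=\tau\in(0,2/L)$ is constant, then*

$$\frac1N\sum_{n\le N}\mathbb E[R_n^2]\le CN^{-2\theta/(d_u+d)}\log^5N .$$

*Proof* Since $e_n$ is bounded, Theorem 10 gives, for $n\ge2$,

$$e_n^2\le C\min\{1,r_n\}^{2\theta}\log^4n+C\mathbf 1_{\mathcal E_n}.\tag{3.13}$$

(a) As in Pflug et al. (2020, Lemma 13), we use a window of recent iterates. We bound its extent by the actual steps, so that it can be absorbed through (3.12).

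Let $m_n=\lceil n^a/\log^3n\rceil$ if $d\ge2$, and $m_n=\lceil n^{2a/3}\rceil$ if $d=1$. We consider $n\ge n_0$, where $n_0$ is deterministic and large. In particular, $m_n\le n/2$. Put

$$\zeta_n:=\frac1{m_n}\sum_{n-m_n<i<n}\tau_i\eta_i^2 .$$

An index $i$ occurs in $\zeta_n$ only if $i<n<i+m_n$. Then $n\le2i$, so $m_n$ and $m_i$ agree up to a constant factor. Thus $i$ occurs at most $Cm_i$ times, each time with a coefficient of at most $C/m_i$. With (3.12), this gives

$$\sum_{n_0\le n\le N}\zeta_n\le C\sum_{i\le N}\tau_i\eta_i^2\le C\Big(1+\sum_{n\le N}\tau_ne_n^2\Big).\tag{3.14}$$

By the Cauchy–Schwarz inequality, the last $m_n$ designs lie within $Cm_nn^{-a/2}\zeta_n^{1/2}$ of $u_n$. The definition of $r_n$ then implies

$$r_n\le Cm_nn^{-a/2}\zeta_n^{1/2}+\Big(\frac{\log n}{\nu m_n}\Big)^{1/d}.$$

We insert this into (3.13). Outside $\mathcal E_n$, the result is

$$\tau_ne_n^2\le\begin{cases}C\zeta_n\log^{-2}n+Cn^{-a(1+2/d)}\log^8n,&d\ge2,\\[2pt]C\zeta_n^{1/2}n^{-5a/6}\log^4n+Cn^{-5a/3}\log^5n,&d=1.\end{cases}$$

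Let $\varepsilon>0$. Enlarging $n_0$ in the first case, and using Young's inequality in the second, we obtain

$$\tau_ne_n^2\le\varepsilon\zeta_n+C_\varepsilon n^{-a(1+\kappa)}\log^8n+C\mathbf 1_{\mathcal E_n}\qquad(n\ge n_0).$$

Sum over $n\le N$, noting that the terms with $n<n_0$ are bounded. The constant in (3.14) does not depend on $\varepsilon$. For small $\varepsilon$, the terms $\varepsilon\zeta_n$ can therefore be absorbed into the left side. Taking expectations and using $\sum_n\mathbb P(\mathcal E_n)\le C$ proves the bound for $e_n$. The bound for $R_n$ follows from (3.12).

(b) Let $D=d_u+d$, so that $D>2\theta$. For $r\le1$, partition $U$ into at most $Cr^{-d_u}$ sets of diameter at most $r/2$. If $2\le n\le N$ and $r_n>r$, then $\Lambda_n(r)<\log N$. The set containing $u_n$ has then been visited fewer than $2^d\log N/(\nu r^d)$ times up to time $n$. Hence at most $Cr^{-D}\log N$ indices $n\le N$ satisfy $r_n>r$. With $s=N^{-1/D}$, we get

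$$\sum_{n=2}^N\min\{1,r_n\}^{2\theta}\le Ns^{2\theta}+C\log N\int_s^1r^{2\theta-1-D}\,\mathrm dr\le CN^{1-2\theta/D}\log N .$$

Now apply (3.13) and (3.12). $\square$

We can now state the main result. Its last step uses a crossing argument of the kind found in Bertsekas and Tsitsiklis (2000). Condition (ii) is the usual Sard-type condition of stochastic approximation (Benaïm 1999).

**Theorem 13 (Main theorem)** *Let Assumptions 1, 3 and 4 hold, let $(u_n)$ be generated by Algorithm 1, and let $t>0$.*

*(a) Almost surely and in expectation,*

$$\frac{\sum_{n\le N}\tau_nR_n^2}{\sum_{n\le N}\tau_n}\longrightarrow0 .$$

*In particular, almost surely a subsequence of $(u_n)$ converges to a stationary point. For deterministic steps, $\liminf_n\mathbb E[R_n^2]=0$.*

*(b) Suppose in addition that one of the following holds:*

- *(i) $\tau_n\le c_2n^{-a}$, where $a>d/(d+2)$ if $d\ge2$, and $a>3/5$ if $d=1$;*
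- *(ii) the set of values of $F$ at stationary points has empty interior.*

*Then, almost surely, $(F_n)$ converges, $R_n\to0$, and every accumulation point of $(u_n)$ is stationary. Moreover,*

$$\lim_{n\to\infty}\mathbb E\big[\|\mathcal P(u_n-t\nabla F_n)-u_n\|^2\big]=0 .$$

*Proof* (a) Divide (3.12) by $\sum_{n\le N}\tau_n$, which tends to infinity, and use Theorem 10(a). Since $R$ is bounded, the convergence also holds in expectation. Both $\liminf_nR_n=0$ and the assertion for deterministic steps follow. The subsequence exists because $R$ is continuous and $U$ is compact.

(b) Fix a run with $e_n\to0$, and let $\varepsilon>0$. For large $n$, the inequality $R_n\ge\varepsilon$ and (3.11) imply $\eta_n\ge\varepsilon/(2\max\{t,\tau_{\max}\})$ and $e_n\le c_0\eta_n/2$. By (3.10), there is thus $c_\varepsilon>0$ such that, for all large $n$,

$$R_n\ge\varepsilon\quad\Longrightarrow\quad F_{n+1}\le F_n-c_\varepsilon\|u_{n+1}-u_n\|.\tag{3.15}$$

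We first show that $(F_n)$ converges. Under (i), we have $a(1+\kappa)>1$, and $a\le1$ because the steps are not summable. Theorem 12(a) gives $\sum_n\tau_ne_n^2<\infty$ almost surely. By (3.10), the bounded sequence $F_n-\sum_{i<n}\tau_ie_i^2/(2c_0)$ is eventually nonincreasing. Hence $(F_n)$ converges.

Under (ii), suppose that $\liminf F_n<\limsup F_n$. The stationary values form a compact set with empty interior. So there is an interval $[y_1,y_2]$ with $y_1<y_2$ that lies strictly between the two limits and contains no stationary value. On $F^{-1}([y_1,y_2])$, the function $R$ has a positive lower bound. By (3.15), for large $n$ the sequence $F_n$ cannot increase while it is in $[y_1,y_2]$. By (3.10), for large $n$ it cannot increase by more than $y_2-y_1$ in one step. Once it is below $y_2$ at a late time, it therefore never exceeds $y_2$ again. This is a contradiction.

Finally, suppose that $R_n\ge2\varepsilon$ for infinitely many $n$. For such an $n$, let $n'>n$ be the first index with $R_{n'}<\varepsilon$, which exists by (a). The function $R$ is Lipschitz with constant $2+tL$. For large $n$, (3.15) gives

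$$F_n-F_{n'}\ge c_\varepsilon\|u_n-u_{n'}\|\ge\frac{c_\varepsilon\,\varepsilon}{2+tL}.$$

This contradicts the convergence of $(F_n)$. Thus $R_n\to0$ almost surely. The remaining assertions follow from the continuity and boundedness of $R$. $\square$

**Remark 14 (Comparison with the original theorem)** Part (a) covers all steps in (1.2). The exponent range in (i) equals that of (1.2) for $d=2$ and is strictly larger for $d\ge3$. For $d=1$ it is smaller. For $1/2<a\le3/5$ in that dimension, we obtain the lower limit, but not the summability stated for Lipschitz integrands in Pflug et al. (2020, Thm. 19).

That paper also admits functionals that are not of the form (1.1). It treats them through the estimate $\|\hat G_n-\nabla F_n\|\le C\mu(Z_n)$, which appears in the proof of its Corollary 15. Whenever this estimate holds and $\nabla F$ is Lipschitz, Theorems 10, 12 and 13 remain valid with $e_n=\|\hat G_n-\nabla F_n\|$. Indeed, the bound $\mu(Z_n)\le2r+C\mu\{Z_n\ge2r\}$ then replaces Lemma 7, and the rest of the proofs is unchanged.

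Unlike Lipschitz continuity in $v$, Assumption 1 is preserved by every measure-preserving change of parameter. This lets us choose the dimension in which the weights are computed.

**Corollary 15 (Arbitrary distributions and dimensions)** *Let $U$ be as in Assumption 3, and let the steps satisfy Assumption 4. Let $\mu_\Xi$ be a Borel probability measure on a Polish space $\Xi$, and let Assumption 1 hold with $(\Xi,\mu_\Xi)$ in place of $(V,\mu)$. Choose a Borel map $\Theta:(0,1)^2\to\Xi$ that carries the uniform distribution to $\mu_\Xi$. Run Algorithm 1 on $V=(0,1)^2$ with the integrand $H(u,\Theta(v))$.*

*Then Theorem 13 holds, with $a>1/2$ in condition (i). For $\tau_n=c_2n^{-1/2}$ and $N\ge2$,*

$$\min_{n\le N}\mathbb E[R_n^2]\le CN^{-1/2}\log^9N .$$

*Proof* Every Borel probability measure on a Polish space is the image of the uniform distribution on $(0,1)$ under a Borel map (Kallenberg 2002, Lemma 3.22). So $\Theta$ exists. The composition leaves $F$ unchanged and satisfies (1.3) with $o_{u,r}\circ\Theta$. The square satisfies Assumption 3. Apply Theorems 12(a) and 13 with $d=2$ and $\kappa=1$, and use $\sum_{n\le N}n^{-1/2}\ge\sqrt N$. $\square$

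For the uniform distribution on a cube of any dimension, one can define $\Theta$ by dealing out the binary digits of $v_1$ and $v_2$ to the coordinates. Up to logarithms, the rate is that of the classical stochastic gradient method on smooth nonconvex expectations (Ghadimi and Lan 2013). Here it holds for CSG, with nonlinear $\Psi$ and with a gradient estimate whose error vanishes.

## 4 Examples

The examples are analytical. The first tests the sharpness of Theorem 10, and the second illustrates the scope of Assumption 1.

### 4.1 Academic example

Fix $n\ge2$ and split $V$ into $2n$ Borel sets $A_j$ of equal measure. Let $h=\sum_j\epsilon_j\mathbf 1_{A_j}$ with signs $\epsilon_j=\pm1$. Take $\psi(u,v)=h(v)$, $g=0$ and $\Psi(y)=y$. The design never moves, so $r_n^d=\log n/(\nu n)$ and $e_n=|Q_n(h)-\mu(h)|$.

At most $n$ of the sets receive positive weight. The average of $e_n^2$ over all choices of signs is therefore

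$$\sum_jQ_n(\mathbf 1_{A_j})^2-\frac1{2n}\ge\frac1{2n}.$$

Hence some choice of signs has $\mathbb E[e_n^2]\ge1/(2n)$. The constants in Theorem 10(b) are uniform over these integrands. For $d\le2$, that bound is thus sharp up to logarithmic factors, as a uniform bound over the problem class.

### 4.2 Structural optimization example

Let $U=[\varepsilon,1]^{d_u}$ be a set of element densities, and let $\mathbf K(u)$ be a smooth, uniformly positive definite stiffness matrix. For a load vector $\mathbf b(v)$, the compliance is

$$f(u,v)=\mathbf b(v)^T\mathbf K(u)^{-1}\mathbf b(v).$$

If $\mathbf b$ is bounded and Borel, then $f$ and $\nabla_uf$ are bounded and Lipschitz in $u$, uniformly in $v$. Assumption 1 therefore holds for the expected compliance and for the mean–variance objective. This includes a point load that jumps from node to node as $v$ varies.

The expected excess over a threshold $f_0$ is also covered, provided that $\mu\{|f(u,\cdot)-f_0|\le r\}\le Cr$ for all $u$ and $r$. In this case, take

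$$\psi=(f-f_0)_+,\qquad g=\mathbf 1\{f>f_0\}\nabla_uf^T,\qquad o_{u,r}=C\big(r+\mathbf 1\{|f(u,\cdot)-f_0|\le Cr\}\big).$$

The identity $I'(u)=\mu(g(u,\cdot))$ follows from dominated convergence, since $\{f(u,\cdot)=f_0\}$ is a null set.

## 5 Conclusion and outlook

With uniform sampling and exact weights, CSG needs no continuity in the parameter. For bounded integrands that satisfy Assumption 1, the gradient error still vanishes, the original main theorem holds for a much larger class of steps, and polynomial rates are available. The reason is that the weights are equidistributed, even though they depend on the iterates.

Several questions remain. We do not claim that the rates in Theorem 12 or the thresholds in Theorem 13(b) are optimal. The exponent for constant steps depends on the design dimension, as do the constants in all bounds. Our proofs also use exact weights and the sum norm of Algorithm 1, so they do not cover the empirical and hybrid weights of Grieshammer et al. (2024a). Finally, it would be useful to know how much the cancellation in Lemma 9 improves the rates when the integrand does have some smoothness.
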